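\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bG}{\overline{G}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Batch Arrival Multiserver Queue with Staggered Setup and Non-Exponential Service:\\ Uniform Delay Bounds and Failure of the Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Turning off idle servers saves energy, but the servers then need a setup time before they can work again. Under staggered setup, they are restarted one at a time. For the M/M/$c$ queue with exponential setup time, this policy is known to add exactly one mean setup time to the mean waiting time, however large $c$ is. Gandhi and Harchol-Balter report that this formula remains nearly exact for general service times. In this paper, we prove for a wide class of M$^X$/G/$c$ queues that it has the right order. With time measured in mean service times, the additional mean waiting time lies between $\kappa/\alpha-K$ and $K/\alpha$, where $1/\alpha\ge1$ is the mean setup time. The positive constants $\kappa$ and $K$ are uniform in $c$, in $\alpha$ and in the traffic intensity $\rho\in[\rho_0,1)$, for any fixed $\rho_0>0$. We assume a light-tailed batch size and regularity conditions which cover all phase-type service times and both deterministic and phase-type setup times. We then show that the formula itself can fail at leading order, even for single arrivals and exponential setup times. For long setups, suitable hyperexponential service times and high load, the true mean waiting time exceeds the predicted one by a factor arbitrarily close to $7/6$ when $c=2$, and by a factor above $1.1$ for every sufficiently large $c$.
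\end{abstract}

\section{Introduction}
A data center can reduce its energy bill by turning off the servers that have no job. The price is paid by later jobs, which must wait while servers are restarted. Because a server in setup draws power without doing any work, the operator may allow only one setup at a time. This policy is called staggered setup. Restarting $c$ servers then takes $c$ setup times, so one might expect the delay to grow with the size of the center.

Artalejo et al.~\cite{Artalejo05} solve the M/M/$c$ queue with staggered exponential setup of rate $\alpha$. Gandhi et al.~\cite{Gandhi10} find that the feared growth does not occur in this model. The waiting time $W$ is distributed as the waiting time $W_0$ of the queue without setup plus one independent setup time. In particular,
\begin{equation}\label{decomp:eq}
\E[W]=\E[W_0]+\frac1\alpha .
\end{equation}
Gandhi and Harchol-Balter~\cite{Gandhi13} report that the decomposition is nearly exact for the M/G/$c$ queue. Phung-Duc~\cite{phungduc14} introduces batch arrivals and state-dependent setup rates. For exponential service and setup times, he obtains recursions for the generating functions and a conditional decomposition of the queue length.

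Other work concerns servers that are set up in parallel. Williams et al.~\cite{Williams25} determine, up to constant factors, the mean waiting time of the M/M/$c$ queue with long deterministic setups. Hong and Scully~\cite{Hong24} bound the suboptimality of the Gittins policy in the G/G/$c$ queue with setups that cannot be cancelled. A recent review is given in~\cite{LeAnh26}.

The proofs of (\ref{decomp:eq}) solve a Markov chain explicitly, and they do not tell whether the bounded cost of staggered setup is special to that chain. To the best of our knowledge, no bound on this cost that is uniform in $c$ has been published even for Erlang service times. In this paper, we prove two results.
\begin{itemize}
\item Under assumptions (A1)--(A4) of Section~\ref{model:sec}, we have $\kappa/\alpha-K\le \E[W]-\E[W_0]\le K/\alpha$, uniformly in $c$, $\alpha\le1$ and $\rho\in[\rho_0,1)$ (Theorem~\ref{main:thm}). The assumptions allow light-tailed batches, any phase-type service time, deterministic setup times, and setup rates that depend on the state within a fixed factor. It should be noted that $\E[W_0]$, for which no closed form is known in general, appears with coefficient exactly one.
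\item The constant in front of $1/\alpha$ cannot be taken to be one, even in the setting of~\cite{Gandhi13} (Theorem~\ref{fail:thm}). For suitable hyperexponential service times and loads, the relative error of (\ref{decomp:eq}) persists as $\alpha\to0$, both for two servers and for all large $c$.
\end{itemize}

The reason for the first result is as follows. When the queue empties, servers are turned off in quick succession until there are about $\sqrt c$ too few of them. Recovering this deficit takes time $\sqrt c/\alpha$. Meanwhile about $c/\alpha$ jobs accumulate, and these correspond to a waiting time of order $1/\alpha$. The difficulty is that an empty queue is a rare event, which could be associated with extreme fluctuations of the input and hence with much larger deficits. We exclude this by two inequalities which bound each other (Lemmas~\ref{contact:lem} and~\ref{occupation:lem}).

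The paper proceeds as follows. Section~\ref{model:sec} describes the model. Section~\ref{analysis:sec} bounds the distribution of the number of active servers, and Section~\ref{waiting:sec} derives the bounds on the mean waiting time. Section~\ref{decomposition:sec} presents the counterexamples. Special cases are given in Section~\ref{special:sec}, and Section~\ref{conclusion:sec} concludes.

\section{Model}\label{model:sec}
Batches of jobs arrive according to a Poisson process with rate $\lambda$. The batch sizes are independent copies of $B\ge1$. There are $c$ servers and jobs are served in order of arrival. Service times are independent copies of $S$, and we choose the time unit so that $\E[S]=1$. We put
\[
a=\lambda\E[B],\qquad \rho=a/c,\qquad s=c-a .
\]
On completing a job, a server takes the first waiting job, or is turned off if none is waiting. Let $C(t)$ and $Q(t)$ be the numbers of active servers and of waiting jobs, and let $N=C+Q$.

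One server is in setup whenever $Q>0$ and $C<c$. The setup is cancelled if $Q$ reaches zero. Each setup requires an independent amount $U$ of work, where $\E[U]=1$. This work is done at speed $\alpha_{i,q}$ while $(C,Q)=(i,q)$. When it is finished, the new server takes the first waiting job. In the ordinary staggered model, $\alpha_{i,q}=\alpha$ and the setup time is $U/\alpha$.

We make the following assumptions.
\begin{itemize}
\item[(A1)] $\E[e^{\theta B}]<\infty$ for some $\theta>0$.
\item[(A2)] $S$ has density $g$, tail $\bG$ and hazard rate $h=g/\bG$. There are $h_0,h_1,x_0>0$ such that $h(x)\le h_1$ for all $x$ and $h(x)\ge h_0$ for $x\ge x_0$.
\item[(A3)] The function $m(x)=\E[U-x\mid U>x]$ is bounded where it is defined. The law of $U$ has a bounded density, possibly zero, on some interval $[0,u_0]$ with $u_0>0$.
\item[(A4)] $0<\rho_0\le\rho<1$, $0<\alpha\le1$ and $\alpha\le\alpha_{i,q}\le A\alpha$.
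\end{itemize}
Every phase-type distribution on $(0,\infty)$ satisfies (A2) and (A3), and $U\equiv1$ satisfies (A3).

In Sections~\ref{analysis:sec} and~\ref{waiting:sec}, $K$ and $\kappa$ denote positive constants which may change from line to line. They depend only on $\rho_0$, $A$ and the laws of $B$, $S$ and $U$. In particular, they do not depend on $c$, $\lambda$ or $\alpha$. The stationary waiting time of an arbitrary job is $W$, and that in the same M$^X$/G/$c$ queue without setup is $W_0$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

\section{Analysis of the model}\label{analysis:sec}
\subsection{Balance equations}
Let $\mathcal F_t$ be the history up to time $t$, which does not reveal remaining service or setup requirements. Let $x_k(t)$ be the elapsed service times of the jobs in service. We define
\[
\bG_1(x)=\int_x^\infty \bG(u)du,\qquad r(x)=\frac{\bG_1(x)}{\bG(x)},\qquad V=Q+\sum_k r(x_k).
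\]
Thus $V$ is the conditional mean of the workload. By (A2), $\bar r=\sup r$ is finite. Since $r(0)=1$, the start of a service does not change $V$.

We collect the randomness of arrivals and services in a martingale measure $M(dt,dx)$. It consists of the compensated count of arriving jobs, placed at $x=0$, minus the compensated departures, each placed at the elapsed service time of the job. From $r'=hr-1$ we obtain
\begin{equation}\label{dV:eq}
dV=(a-C)dt+\int r(x)M(dt,dx).
\end{equation}

Let $U_e(t)$ be the work done on the current setup, with $U_e=0$ if there is none. For $0\le i<c$, we define the bounded process
\[
\chi_i=\one\{C>i\}+(1-m(U_e))\one\{C=i\}.
\]
For a single setup, the conditional mean of $U$ after an amount $x$ of work is $\min(U,x)+m(x)\one\{U>x\}$, and this is a martingale in $x$. Hence
\begin{equation}\label{dchi:eq}
d\chi_i=\alpha_{i,Q}\one\{C=i,Q>0\}dt+dM_i-dL_i .
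\end{equation}
Here $M_i$ is a martingale. The process $L_i$ jumps by one when $C$ moves from $i+1$ to $i$, and by $1-m(U_e)$ when a setup is cancelled while $C=i$.

While $Q>0$, the process $V+(c/\alpha)\sum_i(1-\chi_i)$ has drift at most $-s$, and its increments over unit intervals have exponential tails. From a bounded value of $Q$, the system empties in bounded time with probability bounded below. By the standard drift criterion~\cite{Hajek82}, the system is positive recurrent and the stationary $V$ has all moments. In what follows, the system is stationary on the whole time axis. We put
\[
\pi_i=\PP(C=i),\qquad J=c-C,\qquad X=C-a,\qquad \gamma_i=\E[X;C>i].
\]
By (\ref{dV:eq}), $\E[X]=0$ and $\E[J]=s$, and therefore $\gamma_i\ge0$. Let $f_i$ be the rate of transitions of $C$ from $i$ to $i+1$, which is also the rate from $i+1$ to $i$. We set $f_{-1}=0$.

The first lemma is a form of the known work decomposition (see e.g.~\cite{Boxma87,Hong24}).

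\begin{lem}\label{work:lem}
We have $\E[XV]\le Kc$ and
\begin{equation}\label{work:eq}
\left|\E[W]-\E[W_0]-\frac{\E[JV]}{as}\right|\le K .
\end{equation}
\end{lem}
\begin{proof}
Put $\sigma^2=\lambda\E[B^2]+a\E[r(S)^2]\le Kc$. The mean drift of $V^2$ is zero, so $\E[XV]=\sigma^2/2$. Equivalently, $s\E[V]=\sigma^2/2+\E[JV]$. Little's law gives $\E[V]=a\E[W]+a\E[S^2]/2$. Both equations also hold for the queue without setup. In that queue, $J>0$ implies $V\le\bar rc$, so the mean of $JV$ lies in $[0,\bar rcs]$. Subtracting the equations for the two queues yields (\ref{work:eq}).
\end{proof}

\begin{lem}\label{level:lem}
For $0\le i<c$, we have $f_i\le K\alpha\pi_i$ and
\begin{equation}\label{level:eq}
\frac{\gamma_i}{A\alpha}-K\Big(c+\frac{|i-a|}{\alpha}\Big)\pi_i\le \E[V;C=i]\le\frac{\gamma_i}{\alpha}+K\Big(c+\frac{|i-a|}{\alpha}\Big)\pi_i .
\end{equation}
If $U$ is exponential and $\alpha_{i,q}=\alpha$, then $|\E[V;C=i]-\gamma_i/\alpha|\le Kc\pi_i$.
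\end{lem}
\begin{proof}
We have $m(x)\PP(U>x)=1-\E[\min(U,x)]$, so (A3) gives $|1-m(x)|\le Kx$. Setup work is done with $C=i$ at mean rate at most $A\alpha\pi_i$. Cancellations therefore contribute at most $K\alpha\pi_i$ to the mean total variation of $L_i$ per unit time. Taking expectations in (\ref{dchi:eq}) gives $f_i\le K\alpha\pi_i$.

Next we take expectations in $d(V\chi_i)=\chi_i(t-)dV+V(t)d\chi_i$. Almost surely, $V$ and $M_i$ have no common jump. After a jump of $L_i$ we have $Q=0$, and so $V\le\bar rc$. It follows that
\[
\big|\E[\alpha_{i,Q}V;C=i,Q>0]-\E[X\chi_i]\big|\le Kc\alpha\pi_i .
\]
Moreover, $|\E[X\chi_i]-\gamma_i|\le K|i-a|\pi_i$, and this difference vanishes for exponential $U$. Since $0\le\E[V;C=i,Q=0]\le\bar rc\pi_i$, the remaining assertions follow.
\end{proof}

\subsection{States with an empty queue}
We use an infinite-server representation in the spirit of Reed~\cite{Reed09}, written with martingale measures as in Kaspi and Ramanan~\cite{Kaspi13}. For a function $F$, let
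\[
\xi_F(t)=\iint_{u\le t}\frac{F(x+t-u)}{\bG(x)}M(du,dx).
\]
We need $F\in\{\bG,\bG_1\}$. For these functions, (A2) gives
\begin{equation}\label{kernel:eq}
|F(x+w)|+|F'(x+w)|\le Ke^{-h_0w}\,\bG(x),\qquad x,w\ge0 .
\end{equation}
Fix $t$ and consider, for $u\le t$, the process
\[
Q(u)F(t-u)+\sum_k\frac{F(x_k(u)+t-u)}{\bG(x_k(u))}+a\int_0^{t-u}F(w)dw .
\]
It does not change when a service starts. Its drift is $-Q(u)F'(t-u)$, and its martingale part is given by the integrand of $\xi_F(t)$. It tends to $a\int_0^\infty F$ in mean as $u\to-\infty$. Evaluating it at $u=t$, we obtain
\begin{align}
N(t)&=a+\int_0^\infty Q(t-u)g(u)du+\xi_{\bG}(t),\label{N:eq}\\
V(t)&=\frac{a\E[S^2]}2+\int_0^\infty Q(t-u)\bG(u)du+\xi_{\bG_1}(t).\label{V:eq}
\end{align}

Let $T=x_0+1$ and divide the past into blocks $I_n=(-nT,-(n-1)T]$, $n\ge1$. Let $\xi_{F,n}(t)$ be the part of $\xi_F(t)$ coming from $u\in I_n$, and let $P_n$ be the number of setups completed in $I_n$. We measure the fluctuation in block $n$ by
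\begin{align*}
Z_n={}&1+P_n+\frac1{\sqrt c}\sup_{t\in I_n}\Big|\iint_{-nT<u\le t}r(x)M(du,dx)\Big|\\
&+\frac{e^{h_0nT}}{\sqrt c}\sum_{F\in\{\bG,\bG_1\}}\ \sup_{-T\le t\le0}|\xi_{F,n}(t)| .
\end{align*}

\begin{lem}\label{noise:lem}
For $n\ge1$ and $z\ge0$, we have $\PP(Z_n\ge z\mid\mathcal F_{-nT})\le Ke^{-\kappa z}$.
\end{lem}
\begin{proof}
We may assume that $\PP(U\le u_0)<1$. Then completions of setups with $U\le u_0$ have bounded intensity, and a block contains at most $1+AT/u_0$ other completions. This proves the bound for $P_n$.

Let $\phi(u,x)$ be deterministic with $|\phi|\le1$. Batches arrive at rate at most $c$ and jobs depart at rate at most $h_1c$. For a small fixed $\theta>0$, (A1) gives
\[
c\,\E\big[e^{\theta B/\sqrt c}-1-\theta B/\sqrt c\big]+h_1c\big(e^{\theta/\sqrt c}-1-\theta/\sqrt c\big)\le K .
\]
By the maximal inequality for the exponential supermartingale, the supremum of $c^{-1/2}|\iint\phi\,dM|$ over the block has a conditional tail at most $Ke^{-\theta z}$. This covers the third term of $Z_n$.

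For the last term, if $n\ge2$, Fubini's theorem gives
\[
\xi_{F,n}(t)=\xi_{F,n}(-T)+\int_{-T}^t\xi_{F',n}(w)dw .
\]
If $n=1$, the same holds with $\iint_{-T<u\le t}(F/\bG)(x)M(du,dx)$ as the first term. By (\ref{kernel:eq}), the preceding bound applies to $e^{h_0nT}$ times the first term, and to $e^{h_0nT}\xi_{F',n}(w)$ for each fixed $w$. Jensen's inequality transfers the exponential moment bound to the integral over $w$.
\end{proof}

We define
\[
Z=\sup_{n\ge1}\frac{Z_n}{n},\qquad v=\frac{V-a\E[S^2]/2}{\sqrt c},\qquad y=\frac{C-a}{\sqrt c}.
\]
The supremum is attained, because $Z_1\ge1$ and $Z_n/n\to0$ almost surely.

\begin{lem}\label{empty:lem}
There is a constant $K_1$ with the following properties.
\begin{itemize}
\item[(a)] $v(0)\ge-K_1Z$.
\item[(b)] If $t\in[-1,0]$, $Q(t)=0$ and $y(t)\le1$, then $y(t)\ge-K_1Z$ and $v(t-x_0)\le K_1Z$.
\end{itemize}
\end{lem}
\begin{proof}
On $[-T,0]$ we have $|\xi_F|\le\sqrt c\sum_ne^{-h_0nT}nZ\le KZ\sqrt c$. The integrals in (\ref{N:eq}) and (\ref{V:eq}) are nonnegative, and $N(t)=C(t)$ when $Q(t)=0$. This gives both lower bounds. Under the conditions of (b), equation (\ref{N:eq}) also gives
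\[
\int_0^\infty Q(t-u)g(u)du\le(1+KZ)\sqrt c .
\]
By (A2), $g(u+x_0)\ge h_0e^{-h_1x_0}\bG(u)$. Hence $\int_0^\infty Q(t-x_0-u)\bG(u)du\le KZ\sqrt c$. We conclude by (\ref{V:eq}) at time $t-x_0$.
\end{proof}

\subsection{Probability of a low workload}
We define the event $\mathcal E=\{v(t)\le K_1Z\mbox{ for some }t\in[-T,0]\}$ and the quantities
\[
H(\ell)=\PP\big(v\le\ell(1+y_+)\big),\qquad H^*=\sup_{\ell\ge1}\frac{H(\ell)}{\ell^4}\le1,\qquad \omega=\frac{1}{\sqrt c}\min\Big(1,\frac{s}{\sqrt c}\Big).
\]
Our aim is to show that $H^*\le K\alpha\omega$. The first inequality bounds the probability of large fluctuations on $\mathcal E$ relative to $H^*$.

\begin{lem}\label{contact:lem}
For $z\ge0$, we have $\PP(\mathcal E,Z\ge z)\le Ke^{-\kappa z}H^*$.
\end{lem}
\begin{proof}
Suppose that $\mathcal E$ occurs and $k\le Z<k+1$ for an integer $k\ge1$. Then $Z_n\ge nk$ for some $n$, and $Z_1+\dots+Z_n\le2n^2k$. Since $C$ increases only by setup completions, $y(u)\le y(-nT)+2n^2k$ on $[-nT,0]$. We integrate (\ref{dV:eq}) from $-nT$ to a time $t\in[-T,0]$ with $v(t)\le K_1Z$. This gives
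\[
v(-nT)\le 2K_1k+nT\big(y_+(-nT)+2n^2k\big)+2n^2k\le K_2n^3k\big(1+y_+(-nT)\big)
\]
for a constant $K_2\ge1$. The event that the first member is at most the last belongs to $\mathcal F_{-nT}$ and has probability $H(K_2n^3k)$. By Lemma~\ref{noise:lem},
\[
\PP(\mathcal E,k\le Z<k+1)\le\sum_{n\ge1}Ke^{-\kappa nk}(K_2n^3k)^4H^* .
\]
Summing over $k\ge\max(1,\lfloor z\rfloor)$ completes the proof.
\end{proof}

The second inequality uses the fact that the number of active servers changes slowly.

\begin{lem}\label{occupation:lem}
For $\ell\ge\bar r$, we have $H(\ell)\le K\ell^4\alpha\omega+K\,\PP(v<-\ell)$.
\end{lem}
\begin{proof}
By (\ref{dV:eq}), the drift of a smooth function $f(v)$ is $\mathcal Af=-yf'(v)+\mathcal Df$, where
\begin{align*}
\mathcal Df={}&\lambda\E\Big[f\Big(v+\frac B{\sqrt c}\Big)-f(v)-\frac{B}{\sqrt c}f'(v)\Big]\\
&+\sum_kh(x_k)\Big[f\Big(v-\frac{r(x_k)}{\sqrt c}\Big)-f(v)+\frac{r(x_k)}{\sqrt c}f'(v)\Big]
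\end{align*}
and the expectation is over $B$. We have $|\mathcal Df|\le K\sup|f''|$.

Fix a nonincreasing, twice continuously differentiable function $\varphi$ which equals $e^{-u}$ for $u\ge-2$ and is constant for $u\le-3$. If $p\ge\ell$ and $v\ge-\ell$, then $\varphi(\cdot/p)$ is exponential at all points reached by one jump. Therefore
\begin{equation}\label{exp:eq}
\mathcal A[\varphi(v/p)]=e^{-v/p}\Big(\frac yp+\frac{\theta}{p^2}\Big),\qquad\theta_0\le\theta\le\theta_1,
\end{equation}
where $\theta$ depends on the state and $\theta_0,\theta_1$ are positive constants. The lower bound on $\theta$ comes from the arrivals, since $B\ge1$ and $\lambda\ge\rho_0c/\E[B]$.

Put $b=\theta_0/(4\ell)$ and $\ell'=8\theta_1\ell/\theta_0$. Let $\psi(y)$ be zero for $y\le-2b$, one for $y\ge-b$ and linear in between. We use the bounded test function
\[
\Phi(v,y)=\psi(y)\,\varphi\Big(\frac{v}{\ell\max(1,y)}\Big)-(1-\psi(y))\,\varphi\Big(\frac v{\ell'}\Big),
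\]
on which $\mathcal A$ acts with $y$ fixed. For $v\ge-\ell$, equation (\ref{exp:eq}) gives
\[
\begin{array}{rll}
\mathcal A[\varphi(v/(\ell y))]&\ge e^{-v/(\ell y)}/\ell,&\quad y\ge1,\\[3pt]
\mathcal A[\varphi(v/\ell)]&\ge e^{-v/\ell}\,\theta_0/(2\ell^2),&\quad -2b\le y\le1,\\[3pt]
-\mathcal A[\varphi(v/\ell')]&\ge e^{-v/\ell'}\,b/(2\ell'),&\quad y\le-b .
\end{array}
\]
For every $v$ we have $|\mathcal D\Phi|\le K/\ell^2$. We also have $-y\,\partial_v\Phi\ge-K/\ell^2$, because this term can be negative only when $-2b<y<0$. Consequently,
\begin{equation}\label{APhi:eq}
\mathcal A\Phi\ge\frac{\kappa}{\ell^2}\one\{-\ell\le v\le\ell(1+y_+)\}-\frac K{\ell^2}\one\{v<-\ell\}.
\end{equation}

In the steady state, $\E[\mathcal A\Phi]$ is balanced by the changes of $\Phi$ due to changes of $y$. (When a server is turned off, we let $v$ jump first and then $y$.) Since $\varphi$ and $u\varphi'(u)$ are bounded, $|\partial_y\Phi|\le K\ell$. Hence each change of $C$ alters $\Phi$ by at most $K\ell/\sqrt c$.

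If $s>\sqrt c$, we use that $C$ changes at total rate $2\sum_if_i\le K\alpha$. If $s\le\sqrt c$, then $y\le1$ always, and $\Phi$ does not depend on $y\in[-b,1]$. Thus a transition between $i$ and $i+1$ matters only if $c-i>b\sqrt c$. By Lemma~\ref{level:lem} and Markov's inequality, these transitions have total rate at most
\[
K\alpha\,\PP(J>b\sqrt c)\le K\alpha\ell s/\sqrt c .
\]
In both cases $\E[\mathcal A\Phi]\le K\ell^2\alpha\omega$. Together with (\ref{APhi:eq}), this proves the lemma.
\end{proof}

We now combine the two inequalities. By Lemma~\ref{empty:lem}(a), the event $\{v(0)<-\ell\}$ is contained in $\mathcal E\cap\{Z\ge\ell/K_1\}$. Hence
\[
H(\ell)\le K\ell^4\alpha\omega+Ke^{-\kappa\ell}H^*,\qquad\ell\ge\bar r .
\]
Choose a constant $\ell_0\ge\bar r$ with $Ke^{-\kappa\ell_0}\le1/2$, and use $H(\ell)\le H(\ell_0)$ for $\ell\le\ell_0$. We obtain $H^*\le K\ell_0^4\alpha\omega+H^*/2$, so that $H^*\le K\alpha\omega$. Lemma~\ref{contact:lem} becomes
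\begin{equation}\label{key:eq}
\PP(\mathcal E,Z\ge z)\le K\alpha\omega\,e^{-\kappa z},\qquad z\ge0 .
\end{equation}

\subsection{Number of active servers}
\begin{thm}\label{active:thm}
Under {\rm(A1)--(A4)}, for every $i<c$ with $0\le i\le a+\sqrt c$, we have
\[
\pi_i\le K\omega\exp\Big(-\kappa\frac{(a-i)_+}{\sqrt c}\Big).
\]
\end{thm}
\begin{proof}
Let $\mathcal E_i$ be the event that $(C,Q)=(i,0)$ at some time in $[-1,0]$, and let $e_i=\PP(\mathcal E_i)$. We first show that, for all $i<c$,
\begin{equation}\label{renewal:eq}
\pi_i\le\frac K\alpha(e_i+f_{i-1}).
\end{equation}
Call an interval marked if it contains a visit to $(i,0)$ or a transition of $C$ from $i-1$ to $i$. A unit interval is marked with probability at most $e_i+f_{i-1}$. If $C(0)=i$, then a single setup has been running since the last such visit or transition. Thus, for some integer $k\ge0$, the interval $[-k-1,-k]$ is marked and the remaining setup work at time $-k$ is at least $\alpha k$. We shift each of these events to time $0$ and sum their probabilities. Given $\mathcal F_0$, the remaining setup work has mean at most $\sup m$. The sum is therefore at most $(e_i+f_{i-1})(1+\sup m/\alpha)$, which proves (\ref{renewal:eq}).

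Now let $i\le a+\sqrt c$ and put $z=(a-i)_+/(K_1\sqrt c)$. By Lemma~\ref{empty:lem}(b), $\mathcal E_i\subset\mathcal E\cap\{Z\ge z\}$. The number of transitions from $i$ to $i-1$ in $(-1,0]$ is zero outside $\mathcal E_i$, and it never exceeds $1+P_1\le Z$. Hence
\[
e_i+f_{i-1}\le2\E[Z;\mathcal E,Z\ge z]\le K\alpha\omega\,e^{-\kappa z}
\]
by (\ref{key:eq}). Substituting this into (\ref{renewal:eq}) completes the proof.
\end{proof}

\section{Mean waiting time}\label{waiting:sec}
We define $\Gamma=\sum_{i<c}(c-i)\gamma_i$. We have $\sum_{i<C}(c-i)=c(c+1)/2-J(J+1)/2$ and $X=s-J$. Since $\E[X]=0$, it follows that
\begin{equation}\label{Gamma:eq}
\Gamma=\frac12\E[(J-s)J(J+1)]=\frac12\E[X^2(J+s+1)].
\end{equation}
The Cauchy--Schwarz inequality gives $\E[J|X|]\le\sqrt{2s\Gamma}$. Multiplying (\ref{level:eq}) by $c-i$ and summing over $i$, we obtain
\begin{equation}\label{JV:eq}
\frac{\Gamma/A-K\sqrt{s\Gamma}}{\alpha}-Kcs\le\E[JV]\le\frac{\Gamma+K\sqrt{s\Gamma}}{\alpha}+Kcs .
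\end{equation}
The trivial estimate $\Gamma\le c^2s$ gives an additional delay of at most $Kc/\alpha$. Theorem~\ref{active:thm} removes the factor $c$.

\begin{thm}\label{main:thm}
Under {\rm(A1)--(A4)}, there are $\kappa,K>0$, depending only on $\rho_0$, $A$ and the laws of $B$, $S$ and $U$, such that
\[
\frac\kappa\alpha-K\ \le\ \E[W]-\E[W_0]\ \le\ \frac K\alpha
\]
for all $c\ge1$, $\rho\in[\rho_0,1)$ and $\alpha\in(0,1]$.
\end{thm}
\begin{proof}
\emph{Upper bound.} By (\ref{work:eq}) and (\ref{JV:eq}), it suffices to show that $\Gamma\le Kcs$.

If $s\le\sqrt c$, Theorem~\ref{active:thm} applies to all $i<c$. It gives $\PP(J=j)\le K(s/c)e^{-\kappa j/\sqrt c}$ for $j\ge1$. Hence $\Gamma\le\E[J^3]\le Kcs$.

Let $s>\sqrt c$. Theorem~\ref{active:thm} gives $\E[X_-^p]\le Kc^{p/2}$ for $p=1,2,3$. In particular, $\E|X|=2\E[X_-]\le K\sqrt c$. From $\E[XV]\le Kc$, dropping the nonnegative term with $C=c$, we have
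\[
\sum_{a<i<c}(i-a)\E[V;C=i]\le Kc+\sum_{i<a}(a-i)\E[V;C=i].
\]
We substitute (\ref{level:eq}) on both sides and multiply by $A\alpha$. This yields
\[
\sum_{a<i<c}(i-a)\gamma_i\le A\sum_{i<a}(a-i)\gamma_i+K\big(c+c\,\E|X|+\E[X^2]\big).
\]
The left side equals $\E[X\sum_{a<i<C}(i-a)]$, which is at least $\frac12\E[X_+(X-1)_+^2]$. Since $\gamma_i=\E[-X;C\le i]$, the sum on the right is at most $\E[X_-^2(X_-+1)]\le Kc^{3/2}$. Therefore
\[
\E[X_+^3]\le K\big(c^{3/2}+\E[X_+^2]\big).
\]
H\"older's inequality gives $\E[X_+^3]\le Kc^{3/2}$, and so $\E[X^2]\le Kc$. By (\ref{Gamma:eq}),
\[
2\Gamma\le(2s+1)\E[X^2]+\E[X_-^3]\le Kcs .
\]

\emph{Lower bound for large $c$.} Let $0<\delta<1$. Theorem~\ref{active:thm} gives
\[
\begin{array}{ll}
\E[J;|X|\le\delta\sqrt c]\le K(\delta+c^{-1/2})s,&\quad s\le\sqrt c,\\[3pt]
\PP(|X|\le\delta\sqrt c)\le K(\delta+c^{-1/2}),&\quad s>\sqrt c .
\end{array}
\]
Choose constants $\delta$ and $c_0$ such that $K(\delta+c^{-1/2})\le1/2$ for $c\ge c_0$. In both cases, (\ref{Gamma:eq}) gives $\Gamma\ge\delta^2cs/4$. Thus $\sqrt{s\Gamma}\le2\Gamma/(\delta\sqrt c)$. After increasing $c_0$, inequality (\ref{JV:eq}) gives $\E[JV]\ge\kappa cs/\alpha-Kcs$, and we conclude by (\ref{work:eq}).

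\emph{Lower bound for $c<c_0$.} Batches arrive at an empty system at rate $f_0$. From any state with $Q=0$, with probability at least $\kappa$, the next batch arrives within time $2T$ and finds the system empty. This gives $e_i\le Kf_0$. It also gives $f_{i-1}\le Kf_0$, because two transitions from $i$ to $i-1$ are separated by an arrival. By (\ref{renewal:eq}), $s=\sum_{i<c}(c-i)\pi_i\le Kf_0/\alpha$.

A setup with $C=0$ cannot be cancelled and lasts at least $U/(A\alpha)$. Counting the jobs that arrive during this time, we obtain
\[
\E[JV]\ge\E[Q;C=0]\ge f_0\,\frac{a\E[U^2]}{2A^2\alpha^2}\ge\frac{\kappa as}{\alpha}.
\]
We conclude again by (\ref{work:eq}).
\end{proof}

\begin{remark}
For $\alpha\le\min(1,\kappa/(2K))$, the additional delay lies between $\kappa/(2\alpha)$ and $K/\alpha$. Thus the order is exact once the setup time exceeds a fixed multiple of the mean service time.
\end{remark}

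\section{Failure of the Decomposition}\label{decomposition:sec}
In this section we consider the setting of~\cite{Gandhi13}, in which $B=1$, $U$ is exponential and $\alpha_{i,q}=\alpha$. We study the ratio of the true to the predicted mean waiting time,
\[
\Lambda(\alpha)=\frac{\E[W]}{\E[W_0]+1/\alpha}.
\]
Fix $c$, $a$ and the service time distribution. By (\ref{work:eq}) and the last assertion of Lemma~\ref{level:lem},
\begin{equation}\label{ratio:eq}
\Lambda(\alpha)=\frac{\Gamma}{as}+O(\alpha),\qquad\alpha\to0 .
\end{equation}
This relation does not depend on the time unit. We therefore drop the normalization $\E[S]=1$, and $a$ denotes the offered load $\lambda\E[S]$.

\begin{thm}\label{fail:thm}
Suppose that $B=1$, $U$ is exponential and $\alpha_{i,q}=\alpha$.
\begin{itemize}
\item[(i)] Let $c=2$ and $1<a<2$. Every service time satisfying {\rm(A2)} has
\[
\limsup_{\alpha\to0}\Lambda(\alpha)\le\frac{4a-1}{3a}.
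\]
There are two-phase hyperexponential service times for which $\liminf_{\alpha\to0}\Lambda(\alpha)$ is arbitrarily close to this bound. The bound exceeds one and tends to $7/6$ as $a\to2$.
\item[(ii)] For every sufficiently large $c$, there are $a\in(c-1,c)$ and a two-phase hyperexponential service time such that $\liminf_{\alpha\to0}\Lambda(\alpha)>1.1$.
\end{itemize}
\end{thm}

The rest of this section is devoted to the proof. We assume that $c\ge2$ and $c-1<a<c$.

\subsection{Long setup times}
The probability of an empty system is $f_0/\lambda\le\alpha/\lambda$. By the balance equations for $C=0$, each state $(0,q)$ has at most this probability. From any state with $C\ge1$ and $Q\le k$, the system is empty after a fixed time with probability bounded below uniformly in $\alpha$. Hence $\PP(Q\le k)=O(\alpha)$ for every fixed $k$. It follows that $\pi_i=f_i/\alpha+O(\alpha)$ for $i<c$, and that setups are completed with $Q\le k$ at rate $O(\alpha^2)$.

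Suppose that a setup brings $C$ to $i\le c-1$ and leaves at least $k$ jobs waiting. We have $i<a$. By the law of large numbers, the next change of $C$ is upward with probability tending to one as $k\to\infty$, uniformly in $\alpha$ and in the elapsed service times. Thus $\pi_{i-1}\le\pi_i+o(1)$ as $\alpha\to0$. Since $\E[J]=s$, the probability $\pi_{c-1}$ stays away from zero.

Consequently, every limit point $(w_1,\dots,w_c)$ of $(\pi_{c-j}/\pi_{c-1})_{j=1}^c$ satisfies $w_1=1$ and $w_j\le1$. By (\ref{Gamma:eq}), (\ref{ratio:eq}) and $s=\E[J]$, the corresponding limit of $\Lambda(\alpha)$ is
\begin{equation}\label{limit:eq}
\frac{\sum_{j=1}^cw_j\,(j-s)j(j+1)}{2a\sum_{j=1}^cw_j\,j}.
\end{equation}

\subsection{Hyperexponential service times}
We use two widely separated job sizes, as Gupta et al.~\cite{Gupta10} do for the queue without setup. Fix an integer $d$ with $1\le d\le c-1$. Short jobs are exponential with mean $1$ and arrive at rate $d$. Long jobs are exponential with mean $L$ and arrive at rate $(a-d)/L$. The type of a job is revealed when its service starts.

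Let $\beta_n$ be the binomial probabilities with parameters $c$ and $d/a$. We define $D=D_1+D_2$, where $D_1$ and $D_2$ are independent and
\[
\PP(D_1\ge j)=\prod_{l=0}^{j-1}\Big(1-\frac ld\Big)_+,\qquad
\PP(D_2=n-d)=\frac{\beta_n(n-d)_+}{\sum_k\beta_k(k-d)_+}.
\]

\begin{lem}\label{hyper:lem}
For every $\delta>0$ and all sufficiently large $L$, every limit point satisfies $w_j\ge\PP(D\ge j)-\delta$ for $j=1,\dots,c$.
\end{lem}
\begin{proof}
Fix $k>0$ and $L$. As $\alpha\to0$, all but a vanishing fraction of the transitions to $C=c$ are followed, before $C$ changes, by a visit to $Q=\lfloor kL\rfloor$. Start the system in such a state and disable all further setups. Let $p_j(k,L)$ be the probability that at least $j$ servers are eventually turned off, minimized over the initial number of long jobs in service. The probability that a setup is completed within a given finite time tends to zero with $\alpha$. Hence $w_j\ge p_j(k,L)$.

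We now let $L\to\infty$. While $Q>0$, let $n$ be the number of servers with a short job. On the time scale $L$, the process $n$ converges to a sum of $c$ independent two-state Markov chains. Each moves from short to long at rate $(a-d)/d$ and back at rate $1$. The stationary law of the sum is $(\beta_n)$, whose mean $cd/a$ exceeds $d$. By the law of large numbers, $Q/L$ converges jointly to $k-\int_0^t(n(u)-d)du$. This limit reaches zero in finite time. Almost surely it does so with $n>d$ and between two jumps of $n$. Thus the value of $n$ when the queue empties converges in law to $n_k$, the value of the limiting chain when $\int_0^t(n(u)-d)du$ first reaches $k$.

The process $(n_k)_{k>0}$ is an irreducible continuous-time Markov chain on $\{d+1,\dots,c\}$. Its limiting law is the long-run fraction of the running maximum of the integral that is gained in each state. By the ergodic theorem, this law is proportional to $\beta_n(n-d)_+\,q_n$, where
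\[
q_n=\PP\Big(\int_{-t}^0(n(u)-d)du\ge0\mbox{ for all }t>0\ \Big|\ n(0)=n\Big)
\]
is computed for the stationary chain. That chain is a birth-and-death process, so it is reversible and stochastically monotone. Hence $q_n$ is nondecreasing in $n$. The limiting law of $n_k-d$ therefore stochastically dominates that of $D_2$.

After the queue empties, the probability that a long job arrives or ends within a given finite time tends to zero as $L\to\infty$. Suppose that there are $l$ servers with short jobs, no waiting job and no setup. Then the queue is a random walk which moves up at rate $d$ and down at rate $l$, and another server is turned off with probability $\min(1,l/d)$. Starting from $l=n>d$, the number of servers turned off in this way is distributed as $n-d+D_1$. We conclude that
\[
\liminf_{k\to\infty}\ \liminf_{L\to\infty}\ p_j(k,L)\ge\PP(D\ge j),
\]
which proves the lemma.
\end{proof}

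\subsection{Two servers}
For $c=2$, expression (\ref{limit:eq}) equals
\[
\frac{a-1+3aw_2}{a(1+2w_2)}.
\]
This is increasing in $w_2$, and equals $(4a-1)/(3a)$ at $w_2=1$. For $d=1$ we have $D=2$. By Lemma~\ref{hyper:lem}, $w_2$ is then arbitrarily close to one for large $L$. This proves Theorem~\ref{fail:thm}(i).

\begin{remark}
For exponential service times, $w_2=1/a$ and the ratio is one. In our example, the queue can be drained only while both servers have short jobs. Both servers are then turned off with high probability.
\end{remark}

\subsection{Many servers}
Let $\eta=1.1$ and $d=\lfloor3c/4\rfloor$. Expression (\ref{limit:eq}) exceeds $\eta$ if and only if
\[
\sum_{j=1}^cw_j\,j\Big(\frac{(j-s)(j+1)}{2a}-\eta\Big)>0 .
\]
We use $w_j\le1$ in the negative terms and Lemma~\ref{hyper:lem} in the positive terms. The resulting lower bound is continuous in $(a,\delta)$ at $(c,0)$. It is therefore enough to show that, for large $c$,
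\begin{equation}\label{sum:eq}
\frac1c\sum_{j=1}^cj\left[\Big(\frac{j(j+1)}{2c}-\eta\Big)_+\PP(D\ge j)-\Big(\frac{j(j+1)}{2c}-\eta\Big)_-\right]>0,
\end{equation}
where $D$ is defined with $a=c$.

Let $R_1$ and $R_2$ be independent with the Rayleigh density $xe^{-x^2/2}$, $x>0$. From its definition, $D_1/\sqrt c$ converges in law to $\sqrt{3/4}\,R_1$. By the central limit theorem and uniform integrability, $D_2/\sqrt c$ converges in law to $\sqrt{3/16}\,R_2$. Hence $D^2/(2c)$ converges in law to
\[
\Theta=\frac3{32}(2R_1+R_2)^2 .
\]
We view (\ref{sum:eq}) as a Riemann sum in $z=j^2/(2c)$. By Fatou's lemma, the lower limit of its left side is at least
\[
\int_\eta^\infty(z-\eta)\PP(\Theta>z)dz-\frac{\eta^2}2=\frac12\Big(\E[\Theta^2]-2\eta\E[\Theta]-\E[(\eta-\Theta)_+^2]\Big).
\]
The first four moments of $R_1$ are $\sqrt{\pi/2}$, $2$, $3\sqrt{\pi/2}$ and $8$. Thus
\[
\E[\Theta]=\frac{3(10+2\pi)}{32}<1.527,\qquad\E[\Theta^2]=\frac{9(232+60\pi)}{1024}>3.695 .
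\]
The Rayleigh density is at most $x$, so $\PP(2R_1+R_2\le u)\le u^4/96$ and $\PP(\Theta\le z)\le32z^2/27$. Therefore
\[
\E[(\eta-\Theta)_+^2]=\int_0^\eta2(\eta-z)\PP(\Theta\le z)dz\le\frac{16\eta^4}{81}<0.290 .
\]
Since $3.695-2.2\times1.527-0.290>0$, inequality (\ref{sum:eq}) holds for large $c$. This proves Theorem~\ref{fail:thm}(ii).

\section{Special Cases and Variant Models}\label{special:sec}
Throughout this section, (A1)--(A4) are in force.

\subsection{State-dependent setup}
Taking $U$ exponential and $\alpha_{i,q}=\alpha_i$ gives the model of~\cite{phungduc14} with non-exponential service. Theorem~\ref{main:thm} is uniform in $c$ as long as $\max_i\alpha_i/\min_i\alpha_i$ stays bounded. It gives no uniform bound for the vacation model $\alpha_i=(c-i)\alpha$, in which this ratio is $c$.

\subsection{Several servers in setup}
Suppose that up to $k$ servers may be in exponential setup at the same time, at most one for each waiting job. This is our model with $\alpha_{i,q}=\min(k,q,c-i)\alpha$ and $A=k$. Thus Theorem~\ref{main:thm} holds for every fixed $k$, with constants that depend on $k$.

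\subsection{Power consumption}
In the ordinary staggered model, the mean number of servers in setup is $\PP(C<c,Q>0)$. If $s\le\sqrt c$, we can sum the bound of Theorem~\ref{active:thm} over all $i<c$. Hence this mean is at most $K\min(1,(1-\rho)\sqrt c)$.

\section{Concluding remarks}\label{conclusion:sec}
We have shown that, under (A1)--(A4), staggered setup adds at most a constant number of mean setup times to the mean waiting time of the M$^X$/G/$c$ queue, and that this order is exact for long setups. Thus the absence of growth in $c$ does not rely on single arrivals or on exponential distributions. In contrast, the coefficient one in (\ref{decomp:eq}) is already lost for two-phase hyperexponential service times.

Our constants are not explicit, and (A2) excludes deterministic and heavy-tailed service times. It would be interesting to know whether, for single arrivals and exponential setup times, the upper bound holds with one constant for all service time distributions. By Theorem~\ref{fail:thm}, such a constant is at least $7/6$.

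\end{document}
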